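# The Exact Optimality Loss of Bisection Projection over General Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks (NNs) predict solutions of constrained problems quickly, but the predictions can be infeasible. Bisection projection repairs them by searching toward interior points (IPs). With $m$ IPs and $K$ steps, it is known to lose about twice the prediction error plus an eccentricity term, using $O(mK)$ feasibility checks. We strengthen this guarantee and prove matching lower bounds.

On every compact set, $O(m+K)$ checks suffice. If the boundary near the optimum has modulus of continuity $\omega$, one IP turns a prediction error $\epsilon$ into a feasible point with gap $(1+o(1))\sqrt{\epsilon^2+\omega(\epsilon)^2}$. The IP comes from an auxiliary network that does not depend on $\epsilon$. For concave $\omega$, improving this bound by any constant factor takes exponentially many checks in the dimension, or memory of the order needed to store a better predictor. For an arbitrary local shape, we determine the number of checks needed for a prescribed projection distance up to absolute constants, and we evaluate it for circular cones and orthogonal corners.

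## 1 Introduction

Power dispatch and similar real-time tasks require solving one optimization problem for many inputs. An NN can learn the map from inputs to solutions. Since optimal solutions usually lie on the constraint boundary, even an accurate prediction may need repair.

Bisection Projection (BP) [Ano, LC25] performs this repair over general compact sets using only feasibility checks. Its main result, Theorem 2 of [Ano], bounds the optimality gap through the eccentricity of the IPs. That work does not determine the smallest achievable gap, and it leaves lower bounds on the number of IPs open. We address both questions.

▷ In Sec. 4, we search all segments jointly and obtain IPs as offsets from the prediction.

▷ In Sec. 5.1, we strengthen the BP theorem on all compact sets. One error term disappears, only one IP has to be feasible, and the cost drops from $O(mK)$ to $O(m+K)$ checks.

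▷ In Sec. 5.2, we prove our main result. Let $\Phi(\epsilon)=\sqrt{\epsilon^2+\omega(\epsilon)^2}$. In dimension $n\ge3$, for small $\epsilon$ and under a memory limit, the best worst-case gap achievable with $Q$ checks lies between
$$\Phi\big((Q+1)^{-1/(n-2)}\,\epsilon\big)\qquad\text{and}\qquad(1+2^{1/2-Q})\,\Phi(\epsilon).$$
Bisection with one IP attains the upper bound. The lower bound covers adaptive and randomized schemes.

▷ In Sec. 5.3, we drop all boundary regularity and show that a fractional covering number governs the number of checks.

All proofs are in the appendices.

## 2 Related Work

**Radial and homeomorphic maps.** RAYEN [THH23] and soft-radial projection [SK26] rescale toward an anchor of a convex set. Homeomorphic projection [LCL24] handles sets homeomorphic to a ball. BP removes these restrictions. It appears in the manuscript [Ano], whose statements we compare with, and in published form in [LC25].

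**Iterative correction.** HardNet++ [GAMA26] uses constraint Jacobians. Under smoothness and a Polyak–Łojasiewicz condition, [GBA26], extending [BA26], bounds its error amplification by a constant that exceeds 2. Feasibility is reached in the limit.

**Inward directions.** Moving along an inward direction is classical [Zou60], and constraint tightening for NNs [ZPCL23] is related. Ball and Zarnescu [BZ17] study such directions for domains with continuous boundary.

**Search and lower bounds.** Gao et al. [GGK+93] find the extremum of $m$ numbers of $K$ bits with $\Theta(m+K)$ unary tests. Our joint search obtains this count on non-convex segments. Nelson et al. [NRH+10] search several rays on a logarithmic scale and prove a doubly logarithmic lower bound; we adapt both ideas. Hiding a small feature from an oracle is a standard technique [NY83]. Fractional coverings and their duality are studied in [AS13, Nas14].

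Our contribution is the exact loss, its optimality against pretrained schemes, and the resulting counts of checks (Table 1).

**Table 1:** Guarantees at prediction error $\epsilon$, omitting the finite-step error.

| Result | Sets | Gap | Checks | Lower bound |
|---|---|---|---|---|
| [Ano, Thm. 2] | compact | $2\epsilon+\mathcal E+\epsilon_g$ | $O(mK)$ | – |
| Theorem 1 | compact | $\epsilon+\tau\le2\epsilon+\mathcal E$ | $O(m+K)$ | – |
| Theorem 2 | modulus $\omega$ | $\Phi(\epsilon)$ | $K$ | Theorem 3 |
| Theorem 4(i), randomized | compact | $\epsilon+\delta$ | $O(N(P,\epsilon,\delta))$ | Theorem 4(ii) |

## 3 Setting and Open Issue

For $\theta$ in a compact set $\Theta\subset\mathbb R^d$, consider
$$\min_x f(x,\theta)\quad\text{s.t.}\quad x\in\mathcal C_\theta=\{x\in\mathbb R^n:g(x,\theta)\le0\}.$$
Here $f,g$ are continuous, and $\mathcal C_\theta$ is compact with non-empty interior. Fix optimal solutions $x^*_\theta$. A predictor $F$ gives $\tilde x_\theta=F(\theta)$, with error $\epsilon_\theta=\|\tilde x_\theta-x_\theta^*\|$, and $\epsilon_{\rm pre}=\sup_\theta\epsilon_\theta$. Only infeasible predictions are repaired.

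A *check* tests whether a point lies in $\mathcal C_\theta$. An output $\hat x_\theta$ has *gap* $\|\hat x_\theta-x_\theta^*\|$ and *projection distance* $\|\hat x_\theta-\tilde x_\theta\|$. Balls $\mathcal B(x,r)$ are closed.

For a set $X$ of IPs and $\Gamma\subseteq\partial\mathcal C_\theta$, the eccentricity is
$$\mathcal E(X,\Gamma)=\max_{y\in\Gamma}\operatorname{dist}(y,X)-\min_{y\in\Gamma}\operatorname{dist}(y,X).$$
Theorem 2 of [Ano] assumes that all $m$ IPs are feasible. It bounds the gap by
$$2\epsilon_{\rm pre}+\mathcal E(X,\Gamma)+2^{-K}(\epsilon_{\rm pre}+\operatorname{diam}\mathcal C_\theta)+\epsilon_g,\tag{1}$$
where $\epsilon_g$ accounts for selecting the wrong IP after finitely many steps.

The following assumption is used only in Sec. 5.2. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega(0)=0$. For a unit vector $v$, put
$$H(v)=\{u+tv:\ u\perp v,\ t\ge\omega(\|u\|)\}.$$

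**Assumption 1.** There is $\rho>0$ such that every $\theta_0\in\Theta$ has a neighborhood $V$ in $\Theta$ and a unit vector $v$ with
$$x_\theta^*+\big(H(v)\cap\mathcal B(0,\rho)\big)\subseteq\mathcal C_\theta\qquad\text{for all }\theta\in V.$$

This restricts the set only near the optimum. When $x_\theta^*$ is continuous, it holds in the following cases (Appendix A).

- Near each $(x^*_{\theta_0},\theta_0)$, the set is the epigraph of a jointly continuous function in some orthonormal coordinates. Cusps and fractal boundaries are allowed.
- The gradient $\nabla_xg$ is continuous, and at each optimum some unit $v$ satisfies $\langle\nabla_xg_i,v\rangle<-\|\nabla_xg_i\|/\kappa$ for all active $i$, where $\kappa>1$. This is the Mangasarian–Fromovitz condition. Here $\omega(r)=r\sqrt{\kappa^2-1}$ and $\Phi(\epsilon)=\kappa\epsilon$.

**Open issue.** Bound (1) is never below $2\epsilon_{\rm pre}$. To make the eccentricity of order $\epsilon_{\rm pre}$, Proposition 5.1 of [Ano] either places an IP next to the unknown optimum or uses order $\epsilon_{\rm pre}^{-(n-1)}$ IPs. We ask what a fixed auxiliary network can achieve, and how much further checks can help.

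## 4 The Offset Bisection Framework

### 4.1 Joint Bisection with Interior Points

Fix $\theta$ and omit it from the notation. Let $\tilde x\notin\mathcal C$ and $X=\{a_1,\dots,a_m\}\subset\mathcal C$. We call the $a_k$ IPs, although only their feasibility is used. Put
$$R_k=\|a_k-\tilde x\|,\qquad R=\min_kR_k,\qquad x_k(t)=\tilde x+t(a_k-\tilde x)/R_k.$$

**Definition 4.1 (Entry distance).** Let $\tau_k=\sup\{t\in[0,R_k]:x_k(t)\notin\mathcal C\}$ and $\tau=\min_k\tau_k$.

For $\eta>0$, define the scale
$$T(s)=R\,\frac{(1+\eta)^{2^Ks}-1}{(1+\eta)^{2^K}-1}.$$
For $\eta=0$, put $T(s)=Rs$. Index $k$ *passes at level* $s\in[0,1]$ if $x_k(T(s))\in\mathcal C$. The *incumbent* is the feasible point of lowest level seen so far. It starts as the nearest IP, at level 1.

**Algorithm 1 (Joint bisection).** If $m=1$, bisect the level interval $[0,1]$ for $K$ steps. Otherwise, start with all indices live and $I=[0,1]$. Repeat the following round while some index is live and $|I|>2^{-K}$.

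1. Set $J_0=I$ and $h=0$. Write $l_i=\min J_i$.
2. For each index $k$ that is live at the start of the round:
   - If $h\ge1$ and $k$ passes at $l_h$, delete $k_h$ and decrease $h$ by one.
   - Otherwise, check $k$ at the midpoint of $J_h$. Let $J_{h+1}$ be the left half if it passes and the right half if it fails. Set $k_{h+1}=k$ and increase $h$ by one.
3. If $h\ge1$, put $j=\lceil h/2\rceil$ and check all live indices at $l_j$. If one passes, delete $k_j,\dots,k_h$. If none passes, set $I=J_j$.

Return the incumbent $\hat x$.

**Proposition 4.1.** *Let $\Delta=\min\{2^{-K},(1+\eta)^{1-2^K}\}$. Algorithm 1 uses at most $6(m+K)$ checks, and $K$ checks if $m=1$. Its output is feasible and satisfies*
$$\|\hat x-\tilde x\|\le\min\{R,\ (1+\eta)\tau+R\Delta\}.$$

### 4.2 Entry Distance and Eccentricity

**Proposition 4.2.** *Let $\epsilon=\|\tilde x-x^*\|$. Suppose that a compact set $\Gamma\subseteq\partial\mathcal C$ contains the crossing points $x_k(\tau_k)$ and a point within $\epsilon$ of $\tilde x$. Then $\tau\le\epsilon+\mathcal E(X,\Gamma)$. In particular, this holds for $\Gamma=\partial\mathcal C$.*

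Bound (1) also needs a condition of this kind. In [Ano], $\Gamma$ is defined as the set of projected predictions, but the proof uses that it contains $x^*$ and a crossing point for every IP. For example, take $\mathcal C=[-1,1]\cup[9,10]$, $x^*=10$, the IP $0$, and $\epsilon_{\rm pre}=0.1$. Bisection sends every infeasible prediction to $1$, so that eccentricity is $0$ while the gap is $9$. We therefore read (1) with $\Gamma$ as in Proposition 4.2.

### 4.3 The Offset Network

We take IPs of the form $F(\theta)+w$, where an auxiliary network supplies the offset $w$. For a mesh size $h>0$, define the cells
$$V_z=\{\theta\in\Theta:\|\theta-hz\|_\infty\le h\},\qquad z\in\mathbb Z^d.$$
Let $Z$ index the non-empty cells, so that $|Z|\le(3+\operatorname{diam}\Theta/h)^d$. Standard simplicial interpolation, as in [Yar18], lets a network read a table exactly.

**Proposition 4.3.** *For any table $(w_z)_{z\in Z}$ in $\mathbb R^r$, there is a ReLU network with $O((d+r)|Z|)$ non-zero weights that outputs $d+1$ pairs, each consisting of a gate and a vector. At every $\theta\in\Theta$, some gate equals 1. Any vector with gate 1 equals $w_z$ for a cell $V_z$ containing $\theta$.*

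We call the first such vector $w(\theta)$.

## 5 Performance Analysis

### 5.1 Arbitrary Sets and Arbitrary IPs

**Theorem 1.** *Let $\tilde x_\theta$ be infeasible, and suppose that at least one of $m$ candidate IPs is feasible. Discard the infeasible candidates and run Algorithm 1. Then:*

*(i) the output is feasible;*

*(ii) its gap is at most $\epsilon_\theta+(1+\eta)\tau+(\epsilon_\theta+\operatorname{diam}\mathcal C_\theta)\Delta$;*

*(iii) at most $7m+6K$ checks are used.*

For $\eta=0$, Proposition 4.2 turns (ii) into (1) with $\epsilon_g=0$, for all $m$ and $K$. For $\eta>0$, the last term decays doubly exponentially in $K$.

### 5.2 The Exact Optimality Loss

**Theorem 2 (Upper bound).** *Under Assumption 1, there is an offset network $w$, independent of the predictor and of its error, with the following property. Let $\tilde x_\theta$ be any infeasible prediction, and let $R$ satisfy $\epsilon_\theta+\omega(\epsilon_\theta)\le R\le\rho/2$. Then:*

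*(i) the point $\tilde x_\theta+Rw(\theta)$ is feasible;*

*(ii) with this single IP, Algorithm 1 uses $K$ checks and returns a feasible point with*
$$\|\hat x_\theta-x_\theta^*\|\le(1+\sqrt2\,\eta)\,\Phi(\epsilon_\theta)+R\Delta.$$

Two choices of parameters are useful.

- If a bound $\epsilon\ge\epsilon_{\rm pre}$ is known, take $R=\epsilon+\omega(\epsilon)$ and $\eta=0$. The gap is at most $(1+2^{1/2-K})\Phi(\epsilon)$.
- To adapt to the actual error, take $R=\rho/2$ and fix $\eta>0$. For $0<\delta<\rho$, the gap is at most $(1+\sqrt2\eta)\Phi(\epsilon_\theta)+\delta$ once
$$K\ge\log_2\Big(1+\frac{\ln(\rho/\delta)}{\ln(1+\eta)}\Big).\tag{2}$$

In the smooth case of Sec. 3 with one active constraint of non-zero gradient, every $\kappa>1$ is admissible. The gap then approaches $\epsilon_\theta$, half the smallest value of (1).

For lower bounds, some memory limit is necessary, since a scheme could otherwise store the solution map.

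**Definition 5.1 (Repair scheme).** Fix $\Theta=[0,1]^d$, $0<\epsilon\le1/2$, and a class of instances $(f,g,F)$ with $\epsilon_{\rm pre}\le\epsilon$. Offline, a scheme reads the whole instance and stores a string of
$$S\le\tfrac18\lfloor1/(2\epsilon)\rfloor^d$$
bits. Online, it receives this string, $\theta$ and $F(\theta)$, makes at most $Q$ adaptive checks of $\mathcal C_\theta$, and outputs a point. It may know the class and use randomness and unlimited computation. It *achieves* a bound if, for every instance and every $\theta$, the output is feasible and obeys the bound with probability at least $3/4$.

All hard instances below have 1-Lipschitz solution maps. For fixed $n$ and $d$, order $\epsilon^{-d}$ bits already describe such a map to within a constant fraction of $\epsilon$.

**Theorem 3 (Lower bound).** *Let $n\ge3$, and consider the instances satisfying Assumption 1 with given $\omega$ and $\rho$.*

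*(i) For $0<s<1$, every scheme that achieves gap at most $\Phi(s\epsilon)$ has*
$$Q+1\ge s^{-(n-2)}.$$
*This remains true if the objective is known and each check also returns the value and all existing $x$-derivatives of $g$.*

*(ii) For $\lambda\ge1$ and $0<\delta<\epsilon$, every scheme that achieves gap at most $\lambda\epsilon_\theta+\delta$ has*
$$Q\ge\log_2\frac{\ln(\epsilon/\delta)}{\ln(\lambda+3)}-1.$$

The hard instances use one fixed direction $v$, so Theorem 2 needs no stored bits on them. For concave $\omega$ we have $\Phi(s\epsilon)\ge s\Phi(\epsilon)$. The leading constant in Theorem 2 is then optimal as $n\to\infty$ among schemes with $2^{o(n)}$ checks. For example, when $n=400$, eight checks give $1.006\,\Phi(\epsilon)$, and a million checks cannot give $0.96\,\Phi(\epsilon)$. For linear $\omega$, part (ii) matches (2) up to an additive constant as $\delta\to0$.

### 5.3 The Number of IPs for an Arbitrary Shape

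We now drop Assumption 1. Every instance has, on each cell, the *local shape*
$$P_z=\bigcap_{\theta\in V_z}(\mathcal C_\theta-x_\theta^*),$$
which is a compact set containing $0$.

**Definition 5.2.** For a compact set $P\ni0$, define $N(P,\epsilon,\delta)\in[1,\infty]$ by
$$\frac1{N(P,\epsilon,\delta)}=\max_\nu\ \inf_{\|y\|\le\epsilon}\nu(y+P),$$
where $\nu$ ranges over probability measures on $\mathcal B(0,\delta)$.

**Theorem 4.** *(i) Take any instance with $\epsilon_{\rm pre}\le\epsilon$ and any mesh for which $N=\max_zN(P_z,\epsilon,\delta)$ is finite. For $0<\gamma<1$, there is a random table with $m=\lceil N\ln(1/\gamma)\rceil$ offsets per cell such that, for each $\theta$, the following holds with probability at least $1-\gamma$. Some candidate is feasible, and the procedure of Theorem 1, with any $K\ge0$, has projection distance at most $\delta$ and gap at most $\epsilon+\delta$.*

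*(ii) Fix any compact $P\ni0$, and consider the instances with $x_\theta^*+P\subseteq\mathcal C_\theta$ for all $\theta$. Every scheme that achieves projection distance less than $\delta$ has $Q+1\ge N(P,\epsilon,\delta)/2$.*

Part (ii) gives the lower bound on IPs asked for in [Ano], in the worst case over sets containing a given shape. Whichever network within the memory limit predicts the IPs, joint bisection needs $7m+6K+1\ge N/2$.

**Proposition 5.1.** *Let $\lambda=\delta/\epsilon>1$. Let $P$ be one of the following cones, truncated at a radius of at least $\epsilon+\delta$.*

*(i) For the circular cone of half-angle $\arcsin(1/\kappa)$, with $\kappa>1$ and $n\ge3$, we have $N=1$ if $\lambda\ge\kappa$. If $\lambda<\kappa$, then*
$$2\beta^{\,n-2}\le N\le c_{\kappa,\lambda}\,n^3\beta^{\,n-2},\qquad\beta=\frac{\kappa-1/\kappa}{\lambda-1/\lambda}.$$

*(ii) For the corner $\mathbb R_+^k\times\mathbb R^{n-k}$,*
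$$\exp\lfloor k/(\mathrm e\lambda^2)\rfloor\le N\le(1-\lambda^{-2})^{-(k-1)}.$$

Thus the count for a circular cone jumps from one to exponential at $\lambda=\kappa$. For the corner shape, the best ratio $\delta/\epsilon$ with $m\ge2$ checks is $\Theta(1+\sqrt{k/\log m})$, whatever the value of $n$.

## 6 Conclusion and Limitation

Under Assumption 1, bisection toward one offset IP attains the optimal loss $\Phi(\epsilon)$. For general shapes, $N(P,\epsilon,\delta)$ determines the number of checks.

There are three limitations. (i) The offset network can have size exponential in $d$. We do not prove that gradient training finds it, and we report no experiments. (ii) Theorem 2 needs a small prediction error, and Theorem 4(i) is randomized. Feasibility in all cases still requires one feasible fallback candidate, as in Theorem 1. (iii) The lower bounds are worst-case statements about black-box access at the given $\theta$. Schemes that exploit convexity, curvature bounds, explicit formulas, or checks at other inputs may do better.

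## References

[Ano] Anonymous. Efficient bisection projection to ensure NN solution feasibility for optimization over general set. Manuscript under double-blind review.

[AS13] S. Artstein-Avidan and B. Slomka. On weighted covering numbers and the Levi–Hadwiger conjecture. arXiv:1310.7892.

[BA26] J. Bae and N. Azizan. When does constraint enforcement preserve expressivity? Preprint, 2026.

[BZ17] J. Ball and A. Zarnescu. Partial regularity and smooth topology-preserving approximations of rough domains. *Calc. Var. PDE* 56, 2017.

[GAMA26] A. Goertzen, K. Alim, Y. Min, and N. Azizan. HardNet++: Nonlinear constraint enforcement in neural networks. arXiv:2604.19669.

[GBA26] A. Goertzen, J. Bae, and N. Azizan. Scaling up nonlinear constraint enforcement in neural networks via adaptive screening. arXiv:2611.41793.

[GGK+93] F. Gao, L. Guibas, D. Kirkpatrick, W. Laaser, and J. Saxe. Finding extrema with unary predicates. *Algorithmica* 9:591–600, 1993.

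[LC25] E. Liang and M. Chen. Efficient bisection projection to ensure neural-network solution feasibility for optimization over general set. *ICML*, PMLR 267:37071–37099, 2025.

[LCL24] E. Liang, M. Chen, and S. Low. Homeomorphic projection to ensure neural-network solution feasibility for constrained optimization. *JMLR* 25(329), 2024.

[Nas14] M. Naszódi. On some covering problems in geometry. arXiv:1404.1691.

[NRH+10] B. Nelson, B. Rubinstein, L. Huang, et al. Near-optimal evasion of convex-inducing classifiers. *AISTATS*, 2010.

[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[SK26] P. Schneider and D. Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461.

[THH23] J. Tordesillas, J. How, and M. Hutter. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336.

[Yar18] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

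[Zou60] G. Zoutendijk. *Methods of Feasible Directions*. Elsevier, 1960.

[ZPCL23] T. Zhao, X. Pan, M. Chen, and S. Low. Ensuring DNN solution feasibility for optimization problems with linear constraints. *ICLR*, 2023.

## Appendix A. Examples for Assumption 1

In the epigraph case, cover $\Theta$ by finitely many charts, shrunk so that their graph functions are uniformly continuous. Let $v$ be the vertical direction of the chart, and let $\omega$ dominate all the moduli of continuity.

In the smooth case, a non-zero $w\in H(v)$ makes an angle of at most $\arcsin(1/\kappa)$ with $v$. Hence $\langle\nabla_xg_i,w\rangle<0$ for each $i$ active at $(x^*_{\theta_0},\theta_0)$. This persists near that point, uniformly over unit vectors $w\in H(v)$. So these constraints decrease along short rays from $x^*_\theta$, while the other constraints remain negative.

In both cases, continuity of $x_\theta^*$ and compactness of $\Theta$ give a common $\rho$.

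## Appendix B. Proofs of the Main Results

### B.1 Proof of Proposition 4.1

Let $\sigma_k$ be the supremum of the levels at which $k$ fails. Level 0 fails, and $T(\sigma_k)\le\tau_k$. Let $U$ be the incumbent's level, which never increases. We maintain three invariants:

- $U\le\max I$;
- $\sigma_k\ge\min I$ for every live $k$;
- $\sigma_k\ge U$ for every deleted $k$.

Within a round, we also maintain $U\le\max J_i$ for $0\le i\le h$, and $\sigma_{k_i}\ge l_i$ for $1\le i\le h$.

When $k$ is checked at a midpoint, we know $\sigma_k\ge l_h$. This follows from the second invariant if $h=0$, and from the failed check otherwise. A pass at the midpoint gives $U\le\max J_{h+1}$, with $l_{h+1}=l_h$. A failure gives $\sigma_k\ge l_{h+1}$, with the right endpoint unchanged.

An index $k_i$ is deleted only after a pass at a level at most $l_i$, so $U\le l_i\le\sigma_{k_i}$. The interval $I$ becomes $J_j$ only after all live indices fail at $l_j$. Hence the invariants hold. At termination they give $U\le\sigma_k+2^{-K}$ for all $k$. Ordinary bisection gives the same inequality when $m=1$.

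The formula for $T$, read for all $s\ge0$, satisfies
$$T(s+2^{-K})=(1+\eta)T(s)+R\Big/\sum_{i=0}^{2^K-1}(1+\eta)^i.$$
The last term is at most $R\Delta$. Since $\|\hat x-\tilde x\|=T(U)\le R$, the distance bound follows.

Now consider a round that starts with $a$ live indices. It uses at most $3a$ checks. If step 2 deletes $r$ indices, it ends with $h=a-2r$. Step 3 then deletes at least $h/2$ indices or halves $I$ at least $h/2$ times. So the potential
$$\#\{\text{live indices}\}+K+\log_2|I|$$
falls by at least $a/2$. It starts at $m+K$, and at the start of the last round it is at least the number of live indices. The total is therefore at most $6(m+K)$ checks. ∎

### B.2 Proofs of Proposition 4.2 and Theorem 1

Take $y\in\Gamma$ within $\epsilon$ of $\tilde x$, and let $a_k$ be the IP nearest to $y$. Then
$$\tau_k=R_k-\|x_k(\tau_k)-a_k\|\le\epsilon+\operatorname{dist}(y,X)-\operatorname{dist}(x_k(\tau_k),X)\le\epsilon+\mathcal E(X,\Gamma).$$
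The choice $\Gamma=\partial\mathcal C$ qualifies, because each $x_k(\tau_k)$ is a boundary point and the segment $[\tilde x,x^*]$ meets the boundary.

For Theorem 1, screening the candidates costs $m$ checks, and $R\le\epsilon_\theta+\operatorname{diam}\mathcal C_\theta$. Apply Proposition 4.1 and the triangle inequality. ∎

### B.3 Proof of Proposition 4.3

With $b=\theta/h-z$, put
$$\varphi_z(\theta)=\big(1-\max\{0,b_1,\dots,b_d\}+\min\{0,b_1,\dots,b_d\}\big)_+.$$
A ReLU network with $O(d)$ weights computes this function. It equals the probability that $\lfloor\theta/h+s\mathbf 1\rfloor=z$ for $s$ uniform in $[0,1)$. Thus the $\varphi_z(\theta)$ sum to 1, and $\varphi_z(\theta)>0$ implies $\theta\in V_z$.

As $s$ increases, each coordinate of the rounded vector increases at most once, by one. Color $z$ by $\sum_iz_i$ modulo $d+1$. Then at most one $\varphi_z(\theta)$ of each color is positive, and one of them is at least $1/(d+1)$.

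For each color, output the sum of $\min\{1,(d+1)\varphi_z(\theta)\}\cdot(1,w_z)$ over the $z\in Z$ of that color. The first coordinate is the gate. ∎

### B.4 Proof of Theorem 2

By the Lebesgue number lemma, for small $h$ every cell lies in one of the neighborhoods of Assumption 1. Store the corresponding direction in the table. This construction does not involve $F$.

Let $v=w(\theta)$, and write $\tilde x_\theta-x_\theta^*=u+cv$ with $u\perp v$. For $0\le t\le R$, the point $x(t)=\tilde x_\theta+tv$ lies within $2R\le\rho$ of $x_\theta^*$. It is therefore feasible whenever
$$t\ge t_0:=\omega(\|u\|)-c.$$
We have $t_0>0$ because $\tilde x_\theta$ is infeasible. Also
$$t_0\le\epsilon_\theta+\omega(\epsilon_\theta)\le\min\{R,\sqrt2\,\Phi(\epsilon_\theta)\}.$$
This proves (i) and gives $\tau\le t_0$.

The points $x(0)$ and $x(t_0)$ are at distances $\epsilon_\theta$ and $\Phi(\|u\|)$ from $x_\theta^*$. By convexity, the segment between them lies in $\mathcal B(x_\theta^*,\Phi(\epsilon_\theta))$. By Proposition 4.1, the output is $x(t)$ with $0\le t\le t_0+\eta t_0+R\Delta$. Its gap is thus at most $\Phi(\epsilon_\theta)+\eta t_0+R\Delta$, which proves (ii). ∎

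### B.5 Two Lemmas

Consider a family of problems indexed by $y$ in a subset of $\mathcal B(0,\epsilon)$ that is star-shaped about $0$. Problem $y$ has feasible set $\mathcal C[y]$ and optimum $y$. Any 1-Lipschitz map $y(\theta)$ into this subset defines an instance with $\mathcal C_\theta=\mathcal C[y(\theta)]$ and $F\equiv0$.

**Lemma B.1 (Removing the memory).** *Suppose a scheme achieves a bound on all these instances, and let $\mu$ be a distribution of $y$. If every deterministic $Q$-check procedure without stored bits meets the bound with $\mu$-probability at most $p$, then $p\ge1/2$.*

*Proof.* Divide $\Theta$ into $M=\lfloor1/(2\epsilon)\rfloor^d$ equal cubes with centers $\theta_i$. Draw $y_1,\dots,y_M$ independently from $\mu$, and put
$$y(\theta)=\sum_i(1-\|\theta-\theta_i\|/\epsilon)_+\,y_i.$$
The summands are 1-Lipschitz and are non-zero on disjoint sets. So $y(\cdot)$ is 1-Lipschitz, and $y(\theta_i)=y_i$.

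For a fixed stored string $b$, let $\pi_i(b)\in[0,1]$ be the success probability at $\theta_i$ over the scheme's own randomness. It depends only on $y_i$ and has mean at most $p$. Hoeffding's lemma and the maximal inequality for $2^S$ sub-Gaussian variables give
$$\frac34\le\mathbb E\max_b\frac1M\sum_i\pi_i(b)\le p+\sqrt{\frac{S\ln2}{2M}}\le p+\frac14.\qquad∎$$

**Lemma B.2 (Caps).** *For $n\ge3$ and $0\le\phi\le\pi/2$, the normalized measure of a cap of angular radius $\phi$ in the unit sphere of $\mathbb R^{n-1}$ lies between $\sin^{n-2}\phi/(\pi n)$ and $\frac12\sin^{n-2}\phi$.*

*Proof.* With $s=\sin\phi$, the measure is
$$s^{n-2}\int_0^1\frac{r^{n-3}\,dr}{\sqrt{1-s^2r^2}}\ \Big/\int_0^\pi\sin^{n-3}\alpha\,d\alpha.$$
The ratio of integrals increases with $s$. It equals $1/2$ at $s=1$ and is at least $1/(\pi n)$ at $s=0$. ∎

### B.6 Proof of Theorem 3

Write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$. Let $v=(0,1)$, and take the objective $f=t$.

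**(i)** For $y=(y',0)$ with $\|y'\|\le\epsilon$, define $\mathcal C[y]$ by
$$\min\{\omega(s\epsilon),\ \omega(\|u-y'\|)\}-t\le0,\qquad\|x\|\le\rho+\epsilon.$$
Its unique optimum is $y$, and Assumption 1 holds with direction $v$. Let $y'$ be uniform on the sphere of radius $\epsilon$.

Run a deterministic procedure with the first constraint replaced by $\omega(s\epsilon)-t\le0$. This fixes at most $Q+1$ points, namely the queries and the output. For each of them, $\|u-y'\|\le s\epsilon$ forces $y'/\epsilon$ into a fixed cap of radius $\arcsin s$. By Lemma B.2, this happens for some point with probability at most $(Q+1)s^{n-2}/2$.

Otherwise, the true and replaced constraints agree near every one of these points. The true run is then identical, even if values and derivatives are returned. If its output is feasible, it has $t\ge\omega(s\epsilon)$ and $\|u-y'\|>s\epsilon$, so its gap exceeds $\Phi(s\epsilon)$. Lemma B.1 gives $(Q+1)s^{n-2}\ge1$.

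**(ii)** For $y=av$ with $0\le a\le\epsilon$, take $\mathcal C[y]=(y+H(v))\cap\mathcal B(0,\rho+\epsilon)$. Let $a$ be uniform over those numbers $a_j=\epsilon(\lambda+3)^{-j}$, $j\ge0$, that are at least $\delta$. There are $J\ge\ln(\epsilon/\delta)/\ln(\lambda+3)$ of them.

A successful output for $a_j$ has its last coordinate in $[a_j,(\lambda+2)a_j]$. These intervals are disjoint, and a deterministic procedure has at most $2^Q$ possible outputs. Lemma B.1 gives $2^Q/J\ge1/2$. ∎

### B.7 Proof of Theorem 4

The probability measures on $\mathcal B(0,\delta)$ form a weakly compact set. Each map $\nu\mapsto\nu(y+P)$ is upper semicontinuous because $P$ is closed. So the maximum in Definition 5.2 is attained.

**(i)** For each cell, draw $m$ independent offsets from a maximizing measure for $P_z$. Let $\theta\in V_z$ and $y=x_\theta^*-\tilde x_\theta$. Any offset in $y+P_z$ gives a feasible candidate within $\delta$ of $\tilde x_\theta$. All offsets miss this set with probability at most $(1-1/N)^m\le\gamma$. Otherwise $R\le\delta$, and Proposition 4.1 applies.

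**(ii)** Fix $p>1/N(P,\epsilon,\delta)$. The closed sets $\{\nu:\nu(y+P)\ge p\}$, for $\|y\|\le\epsilon$, have empty intersection. By compactness, this already holds with $y$ restricted to a finite set $Y$.

Points of $\mathcal B(0,\delta)$ have finitely many membership patterns in the sets $y+P$, $y\in Y$. The minimax theorem for finite games therefore gives a distribution $\mu$ on $Y$ with
$$\mu\{y:x\in y+P\}\le p\qquad\text{for all }x\in\mathcal B(0,\delta).\tag{3}$$

Choose $r>\delta$ with $\mathcal B(0,\epsilon)+P\subseteq\mathcal B(0,r)$. Put
$$\mathcal C[y]=(y+P)\cup\{x:\delta\le\|x\|\le r\},$$
with objective $\|x-y\|$ and constraint function $\operatorname{dist}(x,\mathcal C[y])$.

Run a deterministic procedure against the shell alone. The true run can succeed only if one of the resulting $Q+1$ points lies in $\mathcal B(0,\delta)\cap(y+P)$. By (3), this has probability at most $(Q+1)p$. Apply Lemma B.1 and let $p$ decrease to $1/N$. ∎

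### B.8 Proof of Proposition 5.1

Scale so that $\epsilon=1$. The truncation has no effect on Definition 5.2. By Fubini's theorem, any distribution $\mu$ on the unit ball that satisfies (3) proves $N\ge1/p$.

**(i)** Let $L=\sqrt{\kappa^2-1}$ and $H=\{(u,t):t\ge L\|u\|\}$, with axis $v$. Since $\mathcal B(\kappa v,1)\subset H$, the point mass at $\kappa v$ gives $N=1$ for $\lambda\ge\kappa$. Assume now that $\lambda<\kappa$.

*An identity.* For $0\le\phi\le\pi/2$, define
$$\ell(\phi)^2=\max_\alpha\frac{1+L^2\sin^2(\alpha+\phi)}{1+L^2\sin^2\alpha}.$$
Then $\ell(\phi)$ is the largest singular value of $AO_\phi A^{-1}$, where $A=\operatorname{diag}(1,\kappa)$ and $O_\phi$ is the rotation by $\phi$. This matrix has determinant 1 and squared Frobenius norm $2+(\kappa-1/\kappa)^2\sin^2\phi$. Hence
$$\ell(\phi)-1/\ell(\phi)=(\kappa-1/\kappa)\sin\phi.\tag{4}$$
In particular, $\ell$ is increasing, and $\ell(\phi_0)=\lambda$ when $\sin\phi_0=1/\beta$.

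*Planar sections.* Let $y=(a\xi,c)$, where $a\ge0$ and $\xi$ is a unit vector. Let $\zeta$ be a unit vector at angle $\phi$ from $\xi$. The point $(b\zeta,t)$ lies in $y+H$ exactly when
$$t\ge q(b):=c+L\sqrt{(a\cos\phi-b)^2+a^2\sin^2\phi}.$$
By Cauchy–Schwarz, for every $\alpha$,
$$\inf_b\{q(b)+Lb\sin\alpha\}\ge c+La\sin(\alpha+\phi),\tag{5}$$
with equality when $\cos\alpha\ge0$.

We claim that the largest distance from $0$ to this section, over $a^2+c^2\le1$, is $\ell(\phi)$. The function $q$ is convex and $L$-Lipschitz. If its epigraph misses $0$, the nearest point is therefore a positive multiple of $(L\sin\alpha,1)$ for some $|\alpha|\le\pi/2$. By the equality in (5), its norm is
$$\frac{c+La\sin(\alpha+\phi)}{\sqrt{1+L^2\sin^2\alpha}}\le\ell(\phi).$$
Conversely, choose $\alpha$ attaining $\ell(\phi)$, adding $\pi$ if needed so that $\sin(\alpha+\phi)\ge0$. Let $(a,c)$ be the unit vector along $(L\sin(\alpha+\phi),1)$. Then (5) and Cauchy–Schwarz show that every point of the section has norm at least $\ell(\phi)$. This proves the claim.

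*Lower bound on $N$.* Fix $\phi\in(\phi_0,\pi/2)$, take the extremal $(a,c)$ for $\phi$, and let $\xi$ be uniform. Suppose that $(b\zeta,t)$, with $b\ge0$ and norm at most $\lambda$, lies in $y+H$. Then the angle between $\zeta$ and $\xi$ is less than $\phi$. Otherwise, rotating $\zeta$ to angle exactly $\phi$ would preserve both the norm and membership, contradicting $\ell(\phi)>\lambda$.

By Lemma B.2, (3) holds with $p=\frac12\sin^{n-2}\phi$. Letting $\phi$ decrease to $\phi_0$ gives $N\ge2\beta^{n-2}$.

*Upper bound on $N$.* Put $\lambda'=\lambda-(\lambda-1)/n$ and $r=(\lambda-\lambda')/(\kappa+1)$. Define $\phi'$ by $\ell(\phi')=\lambda'$. By (4) and the concavity of $x-1/x$, we have $\sin\phi'\ge(1-1/n)/\beta$.

Let $\nu$ be the law of $(b\zeta,t)$, where $\zeta$ is uniform on the sphere and $(b,t)$ is independent and uniform in the disk of radius $\lambda$. Fix $\|y\|\le1$. If $\zeta$ is within angle $\phi'$ of $\xi$, the section contains a point $x$ with $\|x\|\le\lambda'$. It then contains the planar disk of radius $r$ about $x+\kappa rv$, and this disk lies in $\mathcal B(0,\lambda)$. Therefore
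$$\nu(y+H)\ge\frac{\sin^{n-2}\phi'}{\pi n}\cdot\frac{r^2}{\lambda^2}.$$
Since $(1-1/n)^{n-2}\ge1/\mathrm e$, the bound holds with $c_{\kappa,\lambda}=\mathrm e\pi\lambda^2(\kappa+1)^2/(\lambda-1)^2$.

**(ii)** Let $w$ be uniform on the probability simplex in $\mathbb R^k$. Take the offset $x=\lambda(\sqrt{w_1},\dots,\sqrt{w_k},0,\dots,0)$. It lies in $y+P$ whenever $w_i\ge y_i^2/\lambda^2$ for all $i\le k$. This event is a smaller simplex, with probability
$$\Big(1-\sum_{i\le k}y_i^2/\lambda^2\Big)^{k-1}\ge(1-\lambda^{-2})^{k-1}.$$
This proves the upper bound.

For the lower bound, let $j=\lfloor k/(\mathrm e\lambda^2)\rfloor$, and assume $j\ge1$ since the bound is otherwise trivial. Let $y$ equal $j^{-1/2}$ on a uniformly random $j$-subset of the first $k$ coordinates, and $0$ elsewhere. A point of norm at most $\lambda$ has at most $\lambda^2j$ coordinates that are at least $j^{-1/2}$. So it lies in $y+P$ with probability at most $(\lambda^2j/k)^j\le\mathrm e^{-j}$. Thus (3) holds with $p=\mathrm e^{-j}$. ∎
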